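# How Many Users Does Private Matrix Completion Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In private matrix completion, each of $n$ users reveals about $k$ of her ratings of $p$ items, and the predictions made for everyone else must not disclose her data. For matrices of bounded nuclear norm and $k\approx\sqrt p$, Jain, Thakkar and Thakurta showed that $\omega(p^{5/4})$ users suffice, and left the dependence on the number of users open. We determine the number needed for any fixed small error, up to logarithmic factors. It is $p/k^{2/3}$, which is $p^{2/3}$ in their setting. The result follows from a general law. If the best rank-$d$ approximation has root mean squared error $\tau_d$, then each item needs about $\min_d(d+\tau_d\sqrt k)$ ratings. Our algorithm computes an accurate completion that is stable under the removal of users, keeps it secret, and uses it to reduce the sensitivity of a published subspace. No incoherence or spectral gap is assumed. The upper bound is information-theoretic: we do not give a polynomial-time implementation.

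## 1 Introduction

Collaborative filtering predicts each user's ratings from those of other users, so its predictions can leak their data. The standard protection is user-level joint differential privacy [KPRU14]. A user's own predictions may depend freely on her ratings, but the predictions for all other users must be differentially private with respect to her entire record.

Jain, Thakkar and Thakurta [JTT18] gave the first accuracy guarantee in this model. Their unknown matrix has entries in $[-1,1]$ and nuclear norm $O(\sqrt{np})$, and a random set of its entries is observed exactly. With about $\sqrt p$ ratings per user, their error vanishes once $n=\omega(p^{5/4})$. They left the dependence on the number of users for future work [JTT18, Remark 1]. Chien et al. [CJK+21] reduced the requirement to $\tilde O(p)$ for incoherent, well-conditioned matrices of exactly low rank. Even from a good initial point, their analysis needs $n\gtrsim p/\sqrt k$.

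The quantity $p/\sqrt k$ is a natural barrier. It is the number of users that the Gaussian mechanism needs just to release the mean rating of each item. We show that the true threshold is polynomially smaller.

### 1.1 Contributions

**1)** We give a jointly private algorithm that needs only $\tilde O\big(\frac pk(d+\tau_d\sqrt k)\big)$ users. Here $d$ may be far larger than the rank of the model being learned.

**2)** We prove a matching lower bound for every spectral decay profile in the range specified in Section 5. For fixed accuracy and privacy level, this gives the following thresholds.

| Class of matrices | Number of users, up to logarithms |
|---|---|
| Bounded rank | $p/k$ |
| Nuclear norm $O(\sqrt{np})$ | $p/k^{2/3}$ |
| Schatten-$a$ norm $O(\sqrt{np})$, $0<a<2$ | $p/k^{2/(2+a)}$ |

### 1.2 Related Works

Private recommendation was first studied in [MM09]. The closest works are [JTT18, CJK+21]. Their algorithms are efficient, and [CJK+21] has a better dependence on the accuracy under its stronger assumptions. Related guarantees for shared linear representations appear in [JRS+21, SZB25].

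For fully observed vectors, it is known that concentration lowers the cost of private averaging [TCK+22, PTU24], and that a spectral gap lowers the cost of private subspace estimation [SS21, Tsf24]. In our problem there need be no gap, and two users may have no rated item in common.

We use several existing ideas:

- Our stability test is a form of propose-test-release [DL09], following the deletion-based version of [GKK+23].
- Publishing Gaussian samples with a stable covariance appears in [EKKL20, AKT+23]. Noise shaped by the data, and stable down-weighting of high-leverage points, appear in [BGS+21, BHS23].
- Correcting a completion by its sampled residuals is a standard debiasing step [CFMY19].
- Our lower bound is a fingerprinting argument [BUV14] in its score form [CWZ23].

The new ingredients are the stable consensus of Section 3.1, its use to reduce sensitivity, and a low-rank hard instance that imitates noise on the observed entries.

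### 1.3 Roadmap

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the main theorems and outlines the analysis. Section 5 derives the thresholds, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Problem Setup

**Notation.** The unknown matrix is $X\in[-1,1]^{p\times n}$, and its column $x_u$ belongs to user $u$. Let $X_d$ be a best rank-$d$ approximation, and put
$$\tau_d(X)=\|X-X_d\|_F/\sqrt{np}.$$
We write $D_w$ for the diagonal matrix with diagonal $w$, and $\mathrm{clip}$ for entrywise projection onto $[-1,1]$. The letters $c$ and $C$ denote small and large absolute constants, and $\lesssim$ hides an absolute constant.

Each entry of $X$ is revealed independently with probability $k/p$, where $1\le k\le p$. The *record* of user $u$ consists of the positions and values revealed in column $u$. An algorithm returns a vector $\check x_u$ to each user. Its *error* is $\mathbb E\|\check X-X\|_F^2/(np)$.

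Two distributions are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. An algorithm is *$(\varepsilon,\delta)$-jointly private* if, for all inputs that differ only in the record of one user $u$, the laws of $(\check x_v)_{v\ne u}$ are $(\varepsilon,\delta)$-close. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Challenge.** Each item has about $D=nk/p$ ratings. One user moves $k$ item averages by about $1/D$ each. The sensitivity is therefore $\sqrt k/D$, which suggests that $D\gtrsim\sqrt k$ is needed.

Suppose we had a completion with error $\nu$ per entry. We could then average residuals instead, with sensitivity $\nu\sqrt k/D$. Under a nuclear norm bound, $\nu^2\approx1/D$ is attainable for most users, which suggests $D\approx k^{1/3}$.

The difficulty is that the completion itself depends on the data. Removing one user can change all its columns, and can also change which users it fits well. We must stabilize both.

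## 3 Algorithm

The algorithm receives a target rank $r\ge1$, an accuracy $\alpha\in(0,1]$, an integer $d\ge1$ and a number $\tau\ge0$. Set
$$\nu=\tau+\frac d{\sqrt k},\qquad \beta=\frac{c\alpha^4}{r^2},\qquad m=\Big\lceil \frac{Cr^2}{\alpha^3}\Big\rceil,\qquad b=\frac{\nu\sqrt{p\log(np)}}{\beta},$$
$$\kappa=\Big\lceil1+\frac{3\log(5/\delta)}\varepsilon\Big\rceil,\quad K=4\kappa+1,\quad L=20K\log(np),\quad \sigma=\frac{CL^2\sqrt m\log(5/\delta)}{\beta\varepsilon}.$$

Define $q$ by $1-(1-q)^4=k/p$, so that $k/(4p)\le q\le k/p$. For each revealed entry, its owner draws four independent Bernoulli$(q)$ bits, conditioned on not all being zero. This produces four independent batches, each containing every entry independently with probability $q$. The operator $P_i$ keeps the entries of batch $i$ and sets the others to zero.

For each subset $T$ of the records, we define a covariance $\Sigma_T$ using only the first three batches of those records. The parameters, including $n$, do not vary with $T$.

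### 3.1 Compute a consensus completion

A *candidate for $T$* is a pair $(S,A)$, with $S\subseteq T$ and $A\in\mathbb R^{p\times n}$, such that
$$\operatorname{rank}A\le d,\qquad \|A\|_F^2\le np,\qquad \|P_1(A_u-x_u)\|^2\le qp\tau^2/\beta\quad(u\in S).$$
Here $A_u$ is column $u$ of $A$. The candidates form a compact set that is closed under shrinking $S$.

Let $\Phi$ be the feature map of the Gaussian kernel, so that
$$\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/(2b^2)}.$$
For a distribution $\pi$ over candidates, define
$$\mu_u=\mathbb E_\pi\big[\mathbf 1_{u\in S}\,\Phi(\mathrm{clip}\,A_u)\big],\qquad J(\pi)=2\,\mathbb E_\pi|S|-\sum_{u=1}^n\|\mu_u\|^2 .$$
Choose $\pi$ to maximize $J$. A maximizer exists by compactness, and the resulting $\mu=(\mu_u)_u$ is unique by strict concavity.

Let $y_u\in[-1,1]^p$ minimize $\|\mu_u-\Phi(y)\|$, and let $a_u$ be the minimum. Then $y_u$ is the consensus column, and $a_u$ measures disagreement about it.

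### 3.2 Validate and weight the users

For $u\in T$, define the score
$$s_u=\min\Big\{1,\ \max\Big\{0,\ 8a_u-1,\ \frac{\|P_2(x_u-y_u)\|}{b\sqrt q}-1\Big\}\Big\}.$$
For $u\notin T$ we have $a_u=1$, and we set $s_u=1$. Call $u$ *active* if $s_u<1$. For active users put
$$\hat x_u=y_u,\qquad \tilde x_u=y_u+q^{-1}P_3(x_u-y_u).$$
For all other users put $\hat x_u=\tilde x_u=0$.

For $t\in\mathbb R^n$, let $Z(t)$ have columns $z_u=(\sigma/n)e^{-t_u}\hat x_u$, and let
$$V(t)=\tfrac12\log\det(I+ZZ^\top),\qquad \ell_u(t)=z_u^\top(I+ZZ^\top)^{-1}z_u .$$
Then $\nabla V=-\ell$. Expanding $\det(I+Z^\top Z)$ in principal minors shows that $2V$ is a log-sum-exp function, so $V$ is convex. Let $t$ minimize $\sigma^2V(t)+\frac12\|t-Ls\|^2$. Thus
$$t=Ls+\sigma^2\ell(t).\tag{1}$$
User $u$ receives the weight $\omega_u=e^{-t_u}\le1$.

### 3.3 Publish a subspace

Define
$$\hat H=\frac{\tilde XD_\omega\hat X^\top}{np},\qquad \Sigma_T=I+p\hat H\hat H^\top+\frac{\sigma^2}{n^2}\big(\hat XD_\omega^2\hat X^\top+\tilde XD_\omega^2\tilde X^\top\big).$$
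The second term carries the signal. The last term masks changes in the weights.

Let $G_T$ be the law of $m$ independent samples from $N(0,\Sigma_T)$. Call a set of records *large* if it has at least $n-K$ elements. Call $T$ *stable* if $G_{T'}$ and $G_{T''}$ are $(\varepsilon/3,\delta/5)$-close for all large $T',T''\subseteq T$.

> **Algorithm 1.**
>
> 1. Find a largest stable subset $T$ of the records, and let $f=n-|T|$.
> 2. Draw $\eta$ with density proportional to $e^{-\varepsilon|\eta|/3}$ on $[-\kappa,\kappa]$.
> 3. If $f+\eta\le\kappa$, sample $m$ vectors from $G_T$ and publish the orthogonal projector $\Pi$ onto their span. Otherwise publish $\Pi=0$.
> 4. Each user computes $\check x_u=q^{-1}\Pi P_4x_u$.

### 3.4 Computational Cost

The published subspace has dimension at most $m$, which does not depend on $d$, $n$ or $p$. Step 4 is a matrix-vector product. However, the consensus optimizes over low-rank fits, and Step 1 searches over subsets of users. We make no efficiency claim for these two operations.

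## 4 Theoretical Analysis and Proof Sketch

### 4.1 Assumptions

Let $\Gamma=\big(C_0\,r\log(np/\delta)/(\alpha\varepsilon)\big)^{C_0}$ for a sufficiently large absolute constant $C_0$. The accuracy guarantee uses two assumptions.

**(A1)** $\tau_d(X)\le\tau$.

**(A2)** $\nu\le1/\Gamma$ and $n\ge\Gamma\,\dfrac pk\,(d+\tau\sqrt k)$.

Write $h=b/(n\sqrt q)$. Substituting the parameters into (A2) gives
$$d\le b\sqrt q,\qquad b\le\sqrt p,\qquad h\le\sigma^{-3},\qquad k\ge 16m/\alpha.\tag{2}$$
In particular, $qb^2\ge1$ and $n\ge nq\ge d\sigma^3$.

### 4.2 Main Results

**Theorem 1 (Upper bound).** *Algorithm 1 is $(\varepsilon,\delta)$-jointly private. Under (A1) and (A2), its error is at most $\tau_r(X)^2+\alpha$.*

**Theorem 2 (Lower bound).** *Let $k\le p/2$, $\delta\le\varepsilon/\sqrt k$, $\tau\in(0,1]$ and $d\ge C\log(np)$. Suppose that*
$$n\le c\,\frac pk\,\min\Big\{d,\ \frac{\tau\sqrt k}{\varepsilon\sqrt{\log(np)}}\Big\}.$$
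*Then every $(\varepsilon,\delta)$-jointly private algorithm has error at least $1/100$ on some $X=\theta\mathbf 1^\top+N\in[-1,1]^{p\times n}$ with*
$$\|\theta\|_\infty\le\tfrac12,\qquad \operatorname{rank}N\le d,\qquad \|N\|_F^2\le\tau^2np/200 .$$

**Remark.** Taking $\tau$ constant and $d$ large shows that $\tilde\Omega(p/\sqrt k)$ users are needed to tolerate arbitrary perturbations of constant size. To go below that barrier, an algorithm must exploit small singular values, even if it only aims to learn the leading ones.

### 4.3 Proof Outline

We prove Theorem 1 in four stages. Primes denote quantities computed from $T'$ instead of $T$. The propositions below assume (A1) and (A2).

**Stage I.** Each user contributes at most 2 to $J$, and $J$ is strongly concave in $\mu$. This gives stability for every user, including those who are poorly fitted.

**Proposition 3 (Consensus).** *For all large $T,T'$, we have $\sum_u\|\mu_u-\mu'_u\|^2\le8K$. For $T=[n]$, we have $\mathbb E\sum_u\|\mu_u-\Phi(x_u)\|^2\lesssim\beta n$.*

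**Lemma 4 (Decoding).** *Let $\mu,\mu'$ be two vectors in the feature space, with nearest points $\Phi(y),\Phi(y')$ in $\Phi(\mathbb R^p)$ at distances at most $1/4$. If $\|\mu-\mu'\|\le1/2$, then $\|y-y'\|\le3b\|\mu-\mu'\|$.*

**Stage II.** The weights are stable, and they make every leverage score small. The event $\mathcal E$ below is defined in Appendix A.2 and has probability at least $1-1/(np)$.

**Proposition 5 (Weights).** *At the solution of (1), $\ell_u\le L/\sigma^2$ for every $u$. On $\mathcal E$, all large $T,T'$ satisfy $\|s-s'\|^2\lesssim L$ and $\|t-t'\|^2\lesssim L^3$.*

**Stage III.** Since $\tilde x_u$ is unbiased whatever $y_u$ is, changes in the consensus largely cancel when summed over users. The covariance masks the remaining changes. We use the affine-invariant metric on positive definite matrices [Bha07, Chapter 6]:
$$\varrho(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F .$$

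**Proposition 6 (Covariance).** *On $\mathcal E$, all large $T,T'$ satisfy $\varrho(\Sigma_T,\Sigma_{T'})\lesssim L^2/\sigma$.*

**Final Stage.** Proposition 6 implies that the full dataset passes the test. The next bound implies that the published subspace is useful. Let $H=XX^\top/(np)$.

**Proposition 7 (Signal).** *For $T=[n]$, we have $\mathbb E\|\hat H-H\|_F^2\lesssim\beta$ and $\mathbb E\operatorname{Tr}\Sigma_T\lesssim p$.*

## 5 Connection to Nuclear Norm and Spectral Decay

In this section, $\alpha<1/200$ and $\varepsilon$ are fixed, and $(np)^{-O(1)}\le\delta\le\varepsilon/\sqrt k$. We also assume $\mathrm{polylog}(np)\le k\le p/2$. The notation $\tilde\Theta$ hides powers of $\log(np)$.

**Corollary 8.** *Fix $\gamma\ge1$ and $a\in(0,2)$. Consider the matrices in $[-1,1]^{p\times n}$ with Schatten-$a$ norm at most $\gamma\sqrt{np}$. The number of users necessary and sufficient for error $\alpha$ is $\tilde\Theta(p/k^{2/(2+a)})$. For the nuclear norm, it is $\tilde\Theta(p/k^{2/3})$.*

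*Proof.* The singular values $\varsigma_i$ of $X/\sqrt{np}$ satisfy $\sum_i\varsigma_i^a\le\gamma^a$. Hence
$$\tau_d(X)^2\le\gamma^a\varsigma_{d+1}^{2-a}\le\gamma^2d^{1-2/a}.$$
Choose a constant $r$ for which this bound is at most $\alpha/2$. Apply Theorem 1 with accuracy $\alpha/2$, $d=\lceil k^{a/(2+a)}\rceil$ and $\tau=\gamma d^{1/2-1/a}$. Then $d+\tau\sqrt k=O(k^{a/(2+a)})$, and $\nu\le1/\Gamma$ by the lower bound on $k$.

For the converse, apply Theorem 2 with the same $d$ and $\tau=c_ad^{1/2-1/a}$. Its matrix has $\varsigma_1\le0.6$. By interlacing and Hölder's inequality,
$$\sum_{i\ge2}\varsigma_i^a\le d^{1-a/2}\tau^a=c_a^a .$$
So the matrix belongs to the class when $c_a$ is small enough. ∎

**Corollary 9.** *Let $1\ge\tau_1\ge\tau_2\ge\cdots\ge0$ and $D^*=\min_{d\ge1}(d+\tau_d\sqrt k)$. Fix $r$, and suppose $C\log(np)\le D^*\le\sqrt k/\Gamma$. Over matrices satisfying $\tau_d(X)\le\tau_d$ for all $d$, the number of users necessary and sufficient for error $\tau_r(X)^2+\alpha$ is $\tilde\Theta(pD^*/k)$.*

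*Proof.* Theorem 1 with the minimizing $d$ gives the upper bound. For the lower bound take $d=\lfloor D^*/2\rfloor$, so that $\tau_d\sqrt k\ge D^*/2$, and apply Theorem 2 with $\tau=\tau_d$. Its matrix has rank at most $d+1$ and $\tau_1(X)^2\le\tau_d^2/200$. Thus it belongs to the class, and $\tau_r(X)^2+\alpha<1/100$. ∎

For bounded rank, Theorem 1 with $d=r$ and $\tau=0$ needs $\tilde O(p/k)$ users. Even without privacy, $\Omega(p/k)$ are necessary, since otherwise most items are never rated.

## 6 Conclusion

Jointly private completion of a matrix of bounded nuclear norm needs $\tilde\Theta(p/k^{2/3})$ users. More generally, the threshold balances the rank that the observations can resolve against the spectral mass beyond that rank. It remains open whether the threshold is attainable in polynomial time. We have also not optimized the polynomial dependence on $1/\alpha$ and $1/\varepsilon$.

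## A Proof Details

Constants hidden in $\lesssim$ do not depend on the constants chosen in the definitions of $\beta$, $m$ and $\sigma$.

### A.1 Proof for Stage I

We use the following reweighting result [CLM+15, Lemma 1]. For every $B\in\mathbb R^{n\times e}$ and $\lambda>0$, there is $w\in[0,1]^n$ with at most $e/\lambda$ coordinates different from 1, such that every row of $D_wB$ has leverage score at most $\lambda$. The leverage scores are the squared row norms of an orthonormal basis of the column space.

**Lemma 10.** *With probability at least $1-1/(np)$, the following holds for every $\Delta\in\mathbb R^{p\times n}$ of rank at most $2d$. There are a set $U$ of at least $(1-\beta)n$ users and a set $F$ of at most $Cd^2\log(np)/(\beta q)$ items such that*
$$\sum_{j\notin F,\ u\in U}\Delta_{ju}^2\le\frac4q\|P_1\Delta\|_F^2 .$$

*Proof.* Consider matrices $O$ with $n$ rows, at most $2d$ orthonormal columns, and squared row norms at most $2d/(\beta n)$. This family has an $(np)^{-2}$-net in operator norm of size at most $\exp(Cnd\log(np))$.

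Let $O_j$ consist of the rows of $O$ indexed by the users who rate item $j$ in batch 1. Fix a net point, and call $j$ *bad* if $\lambda_{\min}(O_j^\top O_j)<q/2$. By the matrix Chernoff bound [Tro12] and $nq\ge d\sigma^3$, item $j$ is bad with probability at most
$$2d\,e^{-\beta qn/(16d)}\le p^{-1}e^{-\beta qn/(32d)} .$$
Items are independent, so the probability of at least $g$ bad items is at most $e^{-g\beta qn/(32d)}$. Take $g=\lceil Cd^2\log(np)/(\beta q)\rceil$ and a union bound over the net. With the stated probability, every $O$ in the family then satisfies $O_j^\top O_j\succeq(q/4)I$ for all but fewer than $g$ items.

Given $\Delta$, apply the reweighting result to a basis of its row space, with $\lambda=2d/(\beta n)$. The rows of $\Delta D_w$ lie in the span of some $O$ in the family. For each item outside the exceptional set of $O$, the squared norm of its row in $\Delta D_w$ is at most $4/q$ times the squared norm of the sampled part. Sum over these items, take $U=\{u:w_u=1\}$, and use $w\le1$. ∎

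**Proof of Proposition 3.** Let $\pi$ be optimal for $[n]$, and let $\pi'$ be optimal for a large set $T'$. Each user's contribution to $J$ lies in $[0,2]$. Replacing $S$ by $S\cap T'$ in $\pi$ therefore shows that $J(\pi')\ge J(\pi)-2K$.

The distribution $\pi'$ is also feasible for $[n]$. Along the segment from $\pi$ to $\pi'$, the objective is a quadratic with nonpositive initial slope and leading coefficient $-\sum_u\|\mu_u-\mu'_u\|^2$. Hence
$$\sum_u\|\mu_u-\mu'_u\|^2\le J(\pi)-J(\pi')\le2K .$$
The triangle inequality gives $8K$ for two arbitrary large sets.

For accuracy, let $S^*$ be the largest set for which $(S^*,X_d)$ is a candidate, and put $n_0=n-|S^*|$. By (A1) and Markov's inequality, $\mathbb En_0\le\beta n$. The point mass on this candidate shows that $J(\pi)\ge n-n_0$.

Suppose the event of Lemma 10 holds, and take any candidate $(S,A)$. Let $\Delta$ be $A-X_d$ with the columns outside $S\cap S^*$ set to zero. Then $\|P_1\Delta\|_F^2\le4nqp\tau^2/\beta$, so
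$$\sum_{u\in S\cap S^*\cap U}\|\mathrm{clip}\,A_u-x_u\|^2\le4n|F|+\frac{32np\tau^2}\beta+2np\tau^2\lesssim\beta nb^2 .$$
Since $1-e^{-z}\le z$, it follows that
$$\sum_{u\in S}\langle\Phi(\mathrm{clip}\,A_u),\Phi(x_u)\rangle\ge|S|-n_0-C\beta n .$$
Average over $\pi$ and expand the squares:
$$\sum_u\|\mu_u-\Phi(x_u)\|^2\le n-J(\pi)+2n_0+2C\beta n\le3n_0+2C\beta n .$$
The left side is always at most $4n$, and $1/(np)\le\beta$. Taking expectations finishes the proof. ∎

**Proof of Lemma 4.** We use the projection argument for sets of positive reach [Fed59]. Rescale so that $b=1$. Put
$$g=e^{-\|y-y'\|^2/2},\qquad v=\Phi(y')-\Phi(y),$$
so that $\|v\|^2=2(1-g)$.

The derivatives $\partial_i\Phi(y)$ are orthonormal and orthogonal to $\Phi(y)$, and $\langle v,\partial_i\Phi(y)\rangle=g(y'-y)_i$. The component of $v$ orthogonal to these derivatives therefore has squared norm
$$2(1-g)+2g^2\log g\le2(1-g)(1-g^2)\le\|v\|^4 .$$
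By stationarity, $\mu-\Phi(y)$ is orthogonal to the derivatives. Hence $|\langle\mu-\Phi(y),v\rangle|\le\|v\|^2/4$, and the same bound holds at $y'$.

It follows that $\langle\mu'-\mu,v\rangle\ge\|v\|^2/2$, so $\|v\|\le2\|\mu-\mu'\|\le1$. Finally,
$$\|y-y'\|^2=-2\log(1-\|v\|^2/2)\le2\|v\|^2\le8\|\mu-\mu'\|^2 .\qquad∎$$

Lemma 4 applies to the algorithm's $y_u$. Indeed, clipping a point moves it closer to every $\mathrm{clip}\,A_u$, so a minimizer over the cube also minimizes over $\mathbb R^p$.

### A.2 Proof for Stage II

For large $T,T'$, define
$$B=\{u:\ a_u,a'_u<\tfrac14,\ \|\mu_u-\mu'_u\|\le\tfrac12\},\qquad R=\{u\in B:\ s_u,s'_u<1\}.$$
Let $\omega^\circ_u=\min(\omega_u,\omega'_u)$ on $R$,and $\omega^\circ_u=0$ elsewhere. Stage I gives
$$\sum_{u\in B}\|y_u-y'_u\|^2\le72Kb^2 .\tag{3}$$

Let $\mathcal E$ be the event that the following bounds hold, with suitable absolute constants, for all large $T,T'$:
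$$\|x_u-\hat x_u\|^2\lesssim Lb^2,\qquad \|\tilde x_u-\hat x_u\|^2\lesssim Lb^2/q\qquad(u\text{ active}),\tag{4}$$
$$\sum_{u\in B}\|P_i(y_u-y'_u)\|^2\lesssim Lqb^2\qquad(i=2,3),\tag{5}$$
$$\Big\|\sum_{u\in R}\omega^\circ_u(\tilde x_u-\tilde x'_u)\hat x_u^\top\Big\|_F\lesssim Lb\sqrt{p/q}.\tag{6}$$

We first show that $\Pr(\mathcal E)\ge1-1/(np)$. For a fixed array $\Delta$ with entries in $[-2,2]$, Chernoff bounds give, with probability at least $1-2e^{-L}$,
$$\|P_i\Delta\|_F^2\le2q\|\Delta\|_F^2+CL,\qquad q\|\Delta\|_F^2\le2\|P_i\Delta\|_F^2+CL .$$
The vectors $y_u,y'_u$ and the set $B$ depend only on batch 1. An active user has $\|P_2(x_u-y_u)\|^2<4qb^2$. These facts, together with (3) and $qb^2\ge1$, give (4) and (5).

For (6), condition on batches 1 and 2, which fixes $R$ and $\omega^\circ$. On $R$,
$$\tilde x_u-\tilde x'_u=(I-q^{-1}P_3)(y_u-y'_u).\tag{7}$$
The sum in (6) thus consists of independent centered matrices, one for each entry $(j,u)$. Each has Frobenius norm at most $2\sqrt p/q$. By (3), their total variance is $O(Kb^2p/q)$.

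Bernstein's inequality in Hilbert space [Pin94] states that independent centered terms of norm at most $M_0$ and total variance $v_0$ have a sum of norm $O(\sqrt{v_0L}+M_0L)$ with probability at least $1-2e^{-L}$. This gives (6). A union bound over the users and the at most $(n+1)^{2K}$ pairs $(T,T')$ proves the claim.

**Proof of Proposition 5.** If $t_u\le L$, equation (1) gives $\ell_u\le L/\sigma^2$. Otherwise,
$$\ell_u\le\|z_u\|^2\le(\sigma/n)^2pe^{-2L}\le\sigma^{-2}.$$

Next, $|a_u-a'_u|\le\|\mu_u-\mu'_u\|$. For $u\in B$, this gives
$$|s_u-s'_u|\le8\|\mu_u-\mu'_u\|+\frac{\|P_2(y_u-y'_u)\|}{b\sqrt q}.$$
For $u\notin B$, either $\|\mu_u-\mu'_u\|>1/2$ or one of $a_u,a'_u$ is at least $1/4$. In both cases $|s_u-s'_u|\le8\|\mu_u-\mu'_u\|$. Proposition 3 and (5) now yield $\|s-s'\|^2\lesssim L$.

At most $32K$ users have $\|\mu_u-\mu'_u\|>1/2$. Every other user outside $R$ has $\max(s_u,s'_u)=1$. Consequently,
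$$\sum_{u\notin R}\big[(1-s_u)^2+(1-s'_u)^2\big]\lesssim L .\tag{8}$$

Let $s^\circ$ equal $s$ on $R$ and 1 elsewhere. Let $\bar t$ and $\bar t'$ solve (1) with scores $s^\circ$, using $\hat X$ and $\hat X'$ respectively. Proximal maps of convex functions are nonexpansive, so
$$\|t-\bar t\|+\|t'-\bar t'\|\le L\big(\|s-s^\circ\|+\|s'-s^\circ\|\big)\lesssim L^{3/2}.$$
Strong convexity of the objective defining $\bar t'$ also gives
$$\|\bar t-\bar t'\|\le\sigma^2\|\ell(\bar t)-\ell'(\bar t)\| .$$

The vector $\ell$ is the diagonal of $I-(I+Z^\top Z)^{-1}$, and this matrix is 1-Lipschitz in $Z$ in Frobenius norm. To see this, put $E=Z'-Z$. The difference of the two matrices is
$$(I+Z^\top Z)^{-1}(Z^\top E+E^\top Z')(I+Z'^\top Z')^{-1},$$
and $\|Z(I+Z^\top Z)^{-1}\|_{\rm op}\le1/2$ for every $Z$.

Outside $R$ we have $\bar t_u\ge L$. Using (3) on $R$, we obtain
$$\|\bar t-\bar t'\|\lesssim\frac{\sigma^3}n\big(b\sqrt K+\sqrt{np}\,e^{-L}\big)\lesssim\sigma^3h\sqrt L\le\sqrt L .$$
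The triangle inequality completes the proof. ∎

### A.3 Proof for Stage III

We use an elementary perturbation bound. If $\Sigma=MM^\top\succ0$ and $\xi=\|\Sigma^{-1/2}(M-N)\|_F\le1/10$, then
$$\varrho(\Sigma,NN^\top)\le3\xi .\tag{9}$$
Indeed, $\|\Sigma^{-1/2}M\|_{\rm op}=1$ implies $\|\Sigma^{-1/2}NN^\top\Sigma^{-1/2}-I\|_F\le2\xi+\xi^2$. Taking logarithms of the eigenvalues gives (9).

**Proof of Proposition 6.** Define the block matrix
$$\mathcal M(w,A_1,A_2,A_3)=\Big[\ I\ \Big|\ \frac{A_2D_wA_3^\top}{n\sqrt p}\ \Big|\ \frac\sigma nA_1D_w\ \Big|\ \frac\sigma nA_2D_w\ \Big].$$
Then $\Sigma_T=MM^\top$ and $\Sigma_{T'}=M'M'^\top$, where
$$M=\mathcal M(\omega,\hat X,\tilde X,\hat X),\qquad M'=\mathcal M(\omega',\hat X',\tilde X',\hat X').$$
We compare these through the intermediate matrices
$$N=\mathcal M(\omega^\circ,\hat X,\tilde X,\hat X),\qquad N'=\mathcal M(\omega^\circ,\hat X',\tilde X',\hat X).$$
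The last argument of $N'$ is the unprimed $\hat X$.

**Step 1: From $M$ to $N$.** A user outside $R$ with $s_u>1/2$ has weight at most $e^{-L/2}\le(np)^{-10}$. Since $\|\tilde x_u\|\le3\sqrt p/q$, all such users together contribute $O(1/\sigma)$ to $\|M-N\|_F$. Set $\rho_u=0$ for these users.

For the remaining users put $\rho_u=1-\omega^\circ_u/\omega_u$. On $R$ we have $\rho_u\le|t_u-t'_u|$. By (8), only $O(L)$ of the remaining users lie outside $R$. Proposition 5 therefore gives $\|\rho\|\lesssim L^{3/2}$.

By the definition of $\Sigma_T$,
$$\big\|\Sigma_T^{-1/2}(\sigma/n)\tilde XD_\omega\big\|_{\rm op}\le1 .$$
After multiplication by $\Sigma_T^{-1/2}$, the remaining users thus change the second block by at most
$$\frac{\|D_\rho\hat X^\top\|_F}{\sigma\sqrt p}\le\frac{\|\rho\|}\sigma .$$

Since $\Sigma_T\succeq I+ZZ^\top$, each column in the third block of $\Sigma_T^{-1/2}M$ has norm at most $\sqrt{\ell_u}\le\sqrt L/\sigma$. By (4), each column in the fourth block has norm at most
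$$\sqrt L/\sigma+C\sigma h\sqrt L\lesssim\sqrt L/\sigma .$$
These two blocks therefore change by $O(\|\rho\|\sqrt L/\sigma)$. Altogether,
$$\|\Sigma_T^{-1/2}(M-N)\|_F\lesssim L^2/\sigma .$$

**Step 2: From $M'$ to $N'$.** The same argument applies, with one extra term from changing the last argument on $R$. By the operator norm bound for $\Sigma_{T'}$, together with (2) and (3), this term is $O(b\sqrt K/(\sigma\sqrt p))=O(\sqrt K/\sigma)$. Hence
$$\|\Sigma_{T'}^{-1/2}(M'-N')\|_F\lesssim L^2/\sigma .$$

**Step 3: From $N$ to $N'$.** By (6), the second blocks differ by $O(Lh)$ in Frobenius norm. By (3), (5) and (7), the last two blocks differ by $O(\sigma h\sqrt L)$. Thus $\|N-N'\|_F\lesssim L^2/\sigma$. Multiplication by $(NN^\top)^{-1/2}$ cannot increase this norm, because $NN^\top\succeq I$.

Apply (9) to each step and use the triangle inequality for $\varrho$. ∎

### A.4 Finalizing the Proof

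**Proof of Proposition 7.** Given batches 1 and 2, the mean of $\hat H$ is $XD_\omega\hat X^\top/(np)$. Its variance in Frobenius norm is at most $4/(nq)\lesssim\beta$. Since $\|X\|_{\rm op}^2\le np$, the squared distance of this mean from $H$ is at most
$$\frac1{np}\sum_u\|\omega_u\hat x_u-x_u\|^2 .\tag{10}$$

Put $e_u=\|\mu_u-\Phi(x_u)\|$. If $e_u\le1/8$, then $a_u\le1/8$, and Lemma 4 gives $\|y_u-x_u\|\le3be_u$. In that case, Markov's inequality over batch 2 gives $\Pr(s_u>0)\le9e_u^2$.

By Proposition 3, the expected number of users with $e_u>1/8$ or $s_u>0$ is therefore $O(\beta n)$. Each contributes at most $4/n$ to (10). For every other user, (1) and (2) give
$$\|\omega_u\hat x_u-x_u\|^2\lesssim p\,(e_u^2+\sigma^2\ell_u).$$

It remains to bound the total leverage. In terms of the singular values of $Z$,
$$\sum_u\ell_u=\sum_i\frac{\varsigma_i(Z)^2}{1+\varsigma_i(Z)^2}\le d+\sum_{i>d}\varsigma_i(Z)^2 .$$
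Compare $Z$ with $(\sigma/n)X_dD_\omega$ restricted to the active columns, which has rank at most $d$. On $\mathcal E$, (4) and (A1) bound the last sum by $O(\sigma^2Lb^2/n)$. By (2),
$$\frac{\sigma^2}n\sum_u\ell_u\lesssim\sigma^2h+\sigma^4Lh^2\lesssim\beta .$$
Outside $\mathcal E$, the quantity (10) is at most 4. This proves the first claim.

Finally, $\|H\|_F\le1$ and $\mathbb E\|\tilde x_u\|^2\lesssim p/q$. Hence $\mathbb E\operatorname{Tr}\Sigma_T\lesssim p+\sigma^2p/(nq)\lesssim p$. ∎

**Proof of Theorem 1.**

**Step 1: Privacy.** Fix two inputs differing in one record, and condition on the batch assignments, coupled to agree for all other users. Subsets of stable sets are stable, so $f$ changes by at most one.

The density of $\eta$ changes by a factor of at most $e^{\varepsilon/3}$ under a unit shift within its support. Each outermost unit interval has mass at most $\delta/5$. The test is therefore $(\varepsilon/3,\delta/5)$-private.

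If one input passes with probability zero, the other passes with probability at most $\delta/5$, and we are done. Otherwise both have $f\le2\kappa$, so their selected sets share at least $n-4\kappa-1=n-K$ records. Both Gaussian laws are then $(\varepsilon/3,\delta/5)$-close to the law for this intersection. They are thus $(2\varepsilon/3,4\delta/5)$-close to each other.

By composition, $\Pi$ is $(\varepsilon,\delta)$-private. Each output depends only on $\Pi$ and its recipient's record, which gives joint privacy. This last step is the billboard argument of [HHR+14].

**Step 2: The test passes on $\mathcal E$.** Suppose $\varrho(\Sigma,\Sigma')\le\xi\le1$, and let $\lambda_i$ be the eigenvalues of $\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$. Under $m$ samples from $N(0,\Sigma)$, the log-likelihood ratio is
$$\frac12\sum_{l\le m}\sum_i\big[(\lambda_i-1)g_{il}^2-\log\lambda_i\big],$$
where the $g_{il}$ are independent standard Gaussians.

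Its mean is $O(m\xi^2)$. By Bernstein's inequality, it exceeds its mean by more than $C\xi\sqrt m\log(5/\delta)$ with probability at most $\delta/5$. For $\xi\lesssim L^2/\sigma$, the sum of these two quantities is at most $\varepsilon/3$.

The same holds with $\Sigma$ and $\Sigma'$ exchanged. Proposition 6 thus shows that $[n]$ is stable on $\mathcal E$. Then $f=0$, and the algorithm samples from $G_{[n]}$.

**Step 3: Accuracy.** Batch 4 is independent of $\Pi$, and $\operatorname{Tr}\Pi\le m$. Therefore
$$\mathbb E\|\check x_u-x_u\|^2\le\mathbb E\|(I-\Pi)x_u\|^2+m/q .$$
The second term contributes at most $4m/k\le\alpha/4$ to the error. For the first term, we may analyze the procedure that always samples from $G_{[n]}$, at an additive cost of $\Pr(\mathcal E^c)\le\beta$.

Let $\lambda=\alpha/(4r)$. Let $\Pi_0$ project onto those of the top $r$ eigenvectors of $H$ whose eigenvalues are at least $\lambda$. Then
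$$\|(I-\Pi_0)X\|_F^2/(np)\le\tau_r(X)^2+\alpha/4 .$$
Put $v_u=H^+\Pi_0x_u/\sqrt p$, where $H^+$ is the pseudoinverse. Thus $\|v_u\|\le1/\lambda$ and $\sqrt p\,Hv_u=\Pi_0x_u$.

Write the samples as $Mg_1,\dots,Mg_m$, with $M$ as in Appendix A.3 and standard Gaussian vectors $g_l$. Let $\bar v_u$ contain $v_u$ in the second block and zeros elsewhere. The vector
$$\frac1m\sum_{l\le m}\langle g_l,\bar v_u\rangle Mg_l$$
lies in the published subspace. Given the data, its mean is
$$\sqrt p\,\hat Hv_u=\Pi_0x_u+\sqrt p\,(\hat H-H)v_u,$$
and its variance is at most $2\operatorname{Tr}\Sigma_{[n]}/(m\lambda^2)$. Proposition 7 now gives
$$\frac{\mathbb E\|(I-\Pi)X\|_F^2}{np}\le\tau_r(X)^2+\frac\alpha4+O\Big(\frac{\sqrt\beta}\lambda+\frac\beta{\lambda^2}+\frac1{m\lambda^2}\Big).$$
By the choice of $\beta$ and $m$, the last term plus $\beta$ is at most $\alpha/2$. ∎

### A.5 Proof of the Lower Bound

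**Step 1: A low-rank matrix that imitates noise.** Let $s=c_1\tau/\sqrt{\log(np)}$ for a small absolute constant $c_1$. Draw independently
$$\theta_j\sim\mathrm{Unif}[-\tfrac12,\tfrac12],\qquad g_j\sim N(0,I_d),\qquad v_u\sim N(0,I_d/d).$$
Set $N_{ju}=s\langle g_j,v_u\rangle$ and $X=\theta\mathbf 1^\top+N$. We feed the algorithm clipped ratings. We may also clip its outputs, which only reduces the error.

Call the revealed positions, together with the vectors $v_u$, the *design*. It is *good* if, for every item, the Gram matrix of its raters' vectors is at least $I/4$.

Since $nk/p\le cd$, an item has more than $d/16$ raters with probability at most $2^{-d/16}$. A standard Gaussian $d\times e$ matrix has least singular value at least $\sqrt d-\sqrt e-z$ with probability at least $1-e^{-z^2/2}$ [DS01]. Take $z=\sqrt d/4$ and a union bound over the items. The design is then good with probability at least $0.99$.

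Fix a good design. Given $\theta$, the vector $o$ of unclipped observed entries is Gaussian, with precision matrix $Q\preceq4s^{-2}I$. Define $\zeta=Q(o-\mathbb E[o\mid\theta])$. Condition on $\theta$ and on the observations of all users except $u$. The block of $\zeta$ belonging to $u$ is then centered Gaussian, and its covariance is the corresponding diagonal block of $Q$.

**Step 2: Accuracy forces correlation with the scores.** Fix a target user. Let $w\in[-1,1]^p$ be her output, and let $F$ be the set of items she did not rate. Put $\psi_j=(1/4-\theta_j^2)/2\in[0,1/8]$.

Integration by parts gives $\mathbb E[\theta_j\phi(\theta)]=\mathbb E[\psi_j\,\partial_j\phi(\theta)]$ for smooth $\phi$. Apply this to $\phi=\mathbb E[w_j\mid\theta]$ and differentiate the Gaussian density. We obtain
$$\mathbb E\sum_{j\in F}w_j\theta_j=\sum_u\mathbb EW_u,\qquad W_u=\sum_{j\in F\text{ rated by }u}\psi_jw_j\zeta_{ju}.\tag{11}$$
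The target user's own term is zero.

**Step 3: Privacy limits that correlation.** Consider another user $u$, with $k_u$ ratings. Resample her observed values conditionally on $\theta$ and on all other observations. Let $w'$ be the target's output on this neighboring input. Define $W'_u$ as in (11), using $w'$ and the original $\zeta$.

The block of $\zeta$ belonging to $u$ is conditionally independent of $w'$. By Step 1,
$$\mathbb EW'_u=0,\qquad \mathbb E|W'_u|\le\frac{\sqrt{k_u}}{4s}.$$
Both $|W_u|$ and $|W'_u|$ are at most $B_u=\frac18\sum_j|\zeta_{ju}|$, and $\mathbb EB_u\le k_u/(4s)$.

Condition on $\theta$ and on both observation vectors, and apply joint privacy to the positive and negative parts of $W_u$. After averaging,
$$\mathbb EW_u\le\mathbb EW'_u+(e^\varepsilon-1)\mathbb E|W'_u|+2\delta\,\mathbb EB_u\le\frac{\varepsilon\sqrt{k_u}+\delta k_u}{2s}.$$

Now average over designs. Since $\delta\le\varepsilon/\sqrt k$, the assumed bound on $n$ gives
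$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_{j\in F}w_j\theta_j\Big]\le\frac{n\varepsilon\sqrt k}s\le10^{-4}p .$$
Also $\mathbb E[\mathbf 1_{\rm good}|F|]\ge0.49p$ and $\mathbb E\theta_j^2=1/12$. Therefore
$$\mathbb E\|w-\theta\|^2\ge\frac{0.49p}{12}-2\cdot10^{-4}p\ge\frac p{25}.$$

**Step 4: Fixing an admissible matrix.** We have $|\mathrm{clip}\,X_{ju}-\theta_j|\le|N_{ju}|$ and $\mathbb EN_{ju}^2=s^2$. Averaging over target users, the expected error against $\mathrm{clip}\,X$ is at least $1/50-s^2$.

Since $d\ge C\log(np)$, all $\|v_u\|$ are at most 2 with probability at least $1-10^{-4}$. For small $c_1$, Gaussian tail bounds and Markov's inequality then show that, with total probability at least $0.999$,
$$\max_{j,u}|N_{ju}|\le\tfrac12\qquad\text{and}\qquad\|N\|_F^2\le\tau^2np/200 .$$
On this event, $X=\mathrm{clip}\,X$ has the form required by Theorem 2. The event depends only on $X$ and $\theta$, which are independent of the revealed positions.

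The error is always at most 4, so the complementary event contributes at most $0.004$. Some admissible $X$ therefore has error at least $1/50-s^2-0.004\ge1/100$. ∎
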